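# Langevin Monte Carlo on a modified landscape with a temperature-independent Log-Sobolev constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from $\pi_\beta\propto e^{-\beta H}$ at low temperature by Langevin Monte Carlo (LMC) on an increasing transformation of $H$. The global minimizers may be non-degenerate, or may form an arbitrary singular and disconnected set near which $H$ is analytic. We construct a modified Gibbs distribution within total variation distance $\alpha$ of $\pi_\beta$ whose Log-Sobolev constant is $\mathcal O(1/\alpha)$, uniformly in $\beta$. For a unique non-degenerate minimizer it is $\mathcal O(\log(1/\alpha))$, down to exponentially small $\alpha$. Both orders are optimal. For non-degenerate minimizers in dimension $d\ge2$, LMC on this landscape reaches accuracy $\epsilon$ in $\beta^{1+o(1)}\epsilon^{-1}\log(1/\epsilon)$ steps. A variant with a random damping factor needs $\mathcal O(\beta\epsilon^{-1}\log(1/\epsilon))$ steps for every $H$ in the class. No chain of this form with a stable step size mixes in $o(\beta)$ steps.

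## 1. Introduction

Let $H:\mathbb R^d\to\mathbb R$ be a non-convex function with minimum value $H^*$. For large $\beta$, the Gibbs distribution $\pi_\beta=e^{-\beta H}/Z_\beta$ concentrates near the global minimizers, so a sampler also serves as an optimizer. The LMC iteration is
$$X_{k+1}=X_k-\eta\nabla H(X_k)+\sqrt{2\eta/\beta}\,\xi_k,$$
with independent standard Gaussian vectors $\xi_k$. An energy barrier $M$ makes it slow, since the Log-Sobolev constant of $\pi_\beta$ then has exponential order $e^{\beta M}$ (Menz and Schlichting 2014).

One remedy changes the dynamics. For Morse potentials with wells of comparable mass, tempering chains have relaxation time $\mathcal O(\beta^{11})$ or $\mathcal O(\beta^{12})$ (Son 2026a). Measured in time spent simulating the exact diffusion, sequential Monte Carlo has cost of order $\beta^4$ (Han, Iyer and Slepčev 2025), and annealed importance sampling has cost of order $\beta^2$ (Agarwal et al. 2026; Son 2026b).

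A second remedy changes the landscape (Fang, Qian and Gong 1997; Catoni 1998). Choi and Wang (2023) run LMC with the damped gradient $\nabla H/(\beta f(H-\bar c)+1)$, where the threshold $\bar c$ lies between the two lowest local minimum values. Their main theorem concerns Morse functions with a unique global minimizer. It states a Log-Sobolev constant $\mathcal O(\beta)$, and hence $\mathcal O(\beta^2\epsilon^{-2}\log(1/\epsilon))$ iterations, up to an exponentially small bias.

That statement needs a repair. Their $f$ is eventually linear, so their modified density is proportional to $(H-\bar c+1/\beta)^{-1}$ at infinity. Since $\nabla H$ is Lipschitz, this is at least a multiple of $|x|^{-2}$. It is not integrable if $d\ge2$. If $d=1$ it has no exponential moment, so it satisfies no Poincaré or Log-Sobolev inequality. We use none of their results, and we compare with their bounds as stated.

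### 1.1. Our contributions

- We obtain a Log-Sobolev constant independent of $\beta$, with optimal dependence on the bias (Theorem 3). Nothing is assumed about saddles or non-global minima, and the global minimizers need not be unique, isolated or non-degenerate.
- We prove a total variation bound for the unadjusted chain, valid at all times and for every initial law of finite relative entropy (Theorem 4).
- Neither $H^*$ nor a threshold has to be known. The landscape can be learned with $\mathcal O(\beta\log(1/\epsilon))$ evaluations (Proposition 6).

The resulting iteration counts, without the common factor $\log(1/\epsilon)$, are as follows.

| Scheme | Global minimizers | Iterations |
|---|---|---|
| Choi and Wang, as stated | unique, non-degenerate | $\beta^2\epsilon^{-2}$ |
| Modified LMC | non-degenerate, $d\ge2$ | $\beta^{1+o(1)}\epsilon^{-1}$ |
| Modified LMC | any in Assumption 2.2 | $\beta^{3/2}\epsilon^{-1}$ |
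| Modified LMC, random damping | any in Assumption 2.2 | $\beta\epsilon^{-1}$ |

The constants depend on $H$ and $d$, and we make no claim of polynomial dependence on $d$.

Our landscape is the effective potential of a mixture of temperatures. Such potentials come from integrated tempering (Gao 2008) and infinite-switch simulated tempering (Martinsson et al. 2019). What is new here is the choice of weights and the quantitative analysis. Resolution of singularities is a standard tool for partition functions (Watanabe 2009), and Larsson (2026) applies it to Langevin dynamics along a zero set. We combine it with the usual chaining proof of Sobolev inequalities (Hajłasz and Koskela 2000). The discretization analysis uses a corrected potential, as in backward error analysis, and measures irreversibility by relative entropy, as do Katsoulakis, Pantazis and Rey-Bellet (2014).

## 2. Preliminaries

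The Poincaré and Log-Sobolev constants of a probability measure $\mu$ are the least constants for which
$$\operatorname{Var}_\mu(g)\le C_{PI}(\mu)\int|\nabla g|^2d\mu,\qquad \operatorname{Ent}_\mu(g^2)\le2C_{LSI}(\mu)\int|\nabla g|^2d\mu$$
hold for all bounded $g\in C^1$ with bounded gradient. One has $C_{PI}\le C_{LSI}$.

**Assumption 2.1.** $H\in C^3(\mathbb R^d)$ is bounded below, $\|\nabla^2H\|\le L$, $\|\nabla^3H\|\le L_1$, and $\liminf_{|x|\to\infty}|\nabla H(x)|/|x|>0$.

**Assumption 2.2.** The set $\mathcal S$ of global minimizers satisfies one of the following.

(a) $H$ is real analytic in a neighbourhood of $\mathcal S$.

(b) $\mathcal S$ is a finite disjoint union of points and closed $C^2$ submanifolds, and $\nabla^2H$ is positive definite in the directions normal to $\mathcal S$.

The hypotheses of Choi and Wang imply Assumptions 2.1 and 2.2(b). We use Assumption 2.2 only through the following lemma, proved in Section A.1. For a multi-index $a$, write $y^a=\prod_iy_i^{a_i}$, $|a|=\sum_ia_i$ and $\mu_a(dy)=y^a\,dy$ on $[0,1]^d$.

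**Lemma 1 (Monomial charts).** There are $\delta>0$, $A\ge1$ and finitely many $C^1$ maps $\Phi:[0,1]^d\to\mathbb R^d$, each with multi-indices $a$ and $N\neq0$, such that, with $V=\{H\le H^*+\delta\}$,
$$A^{-1}y^N\le H(\Phi(y))-H^*\le Ay^N,\qquad \Phi_\#\mu_a\le A\,\mathrm{Leb},\qquad \mathrm{Leb}|_V\le A\sum_\Phi\Phi_\#\mu_a. \tag{2.1}$$

Fix such charts and define
$$\lambda=\min_\Phi\min_{i:N_i>0}\frac{a_i+1}{N_i},\qquad \theta_*=\min\Big\{1,\ \lambda,\ \min_\Phi\frac2{|N|}\Big\}>0 .$$
In case (b), the charts constructed below give $\theta_*=\min\{1,n/2\}$, where $n$ is the smallest codimension of a component of $\mathcal S$. In particular, $\theta_*=1$ for non-degenerate minimizers in dimension $d\ge2$.

We recall four known facts.

**Proposition 2.**

1. If $B^{-1}\le d\mu'/d\mu\le B$, or if $\mu'$ is the image of $\mu$ under a $B$-Lipschitz map, then $C_{PI}$ and $C_{LSI}$ of $\mu'$ exceed those of $\mu$ by at most a factor depending on $B$ (Bakry, Gentil and Ledoux 2014, Chapters 4 and 5).
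2. For every $t\in\mathbb R$, $\operatorname{Ent}_\mu((g+t)^2)\le\operatorname{Ent}_\mu(g^2)+2\mu(g^2)$ (Rothaus's lemma; ibid., Lemma 5.1.4).
3. A log-concave probability measure satisfies $C_{PI}(\mu)\le C\int|u|^2d\mu$, with $C$ universal (Bobkov 1999).
4. With $\mathcal N_t=N(0,tI)$, we have $D_{KL}(\rho*\mathcal N_t\|\mu*\mathcal N_t)\le(1+t/C_{LSI}(\mu))^{-1}D_{KL}(\rho\|\mu)$ (Chen et al. 2022, forward step in the proof of Theorem 3).

## 3. Main results

Assumptions 2.1 and 2.2 are in force throughout. Write $\beta=2^Jb>1$, where $J\ge1$ and, unless stated otherwise, $b\in(1/2,1]$. Put $\beta_j=2^jb$. Choose a bias $\alpha\in(0,1/2]$ and an exponent $\theta\in[0,\theta_*)$. The choice $\theta=0$ is always allowed. Define
$$w_J=1,\qquad w_j=\frac{\alpha}{16}\cdot\frac{2^{-\theta j}}{\min\{j+1,\,J-j\}^2}\quad(0\le j<J).$$
Let $\hat Z_0,\dots,\hat Z_J$ be any numbers such that, for some common $z>0$,
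$$1/2\le z\hat Z_j/Z_{\beta_j}\le2 . \tag{3.1}$$
The modified landscape $G$ and the modified Gibbs distribution $\nu$ are
$$\phi(u)=-\log\sum_{j=0}^J\frac{w_j}{\hat Z_j}e^{-\beta_ju},\qquad G=\frac{\phi(H)}\beta,\qquad \nu\propto e^{-\beta G}.$$
The numbers $\gamma_j(u)=w_j\hat Z_j^{-1}e^{\phi(u)-\beta_ju}$ sum to one, and $\phi'=\sum_j\gamma_j\beta_j$. Thus $\nabla G=\nabla H/(\beta f(H)+1)$, where $f=1/\phi'-1/\beta$ is positive, increasing and bounded. Boundedness of $f$ preserves Gaussian tails.

We consider two dynamics:
$$\text{(Modified LMC)}\qquad Y_{k+1}=Y_k-\eta\nabla G(Y_k)+\sqrt{2\eta/\beta}\,\xi_k, \tag{3.2}$$
$$\text{(Random damping)}\qquad Y_{k+1}=Y_k-\eta\frac{\beta_{j_k}}{\beta}\nabla H(Y_k)+\sqrt{2\eta/\beta}\,\xi_k. \tag{3.3}$$
In (3.3), the index $j_k$ equals $j$ with probability proportional to
$$\gamma_j(H(Y_k))\exp\big(\eta\beta_j^2|\nabla H(Y_k)|^2/(4\beta)\big).$$
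Each step of either scheme uses one value of $H$ and one of $\nabla H$.

### 3.1. Some commonly used notations

The law of $Y_k$ is $\rho_k$, and measures are identified with their densities. The positive constants $c,C$ may change between lines. They depend on $H,d,\theta$, but never on $\beta,\alpha,\eta,k,\epsilon,\rho_0$ or the $\hat Z_j$. The symbol $\asymp$ denotes two-sided bounds with such constants. A constant is *local* if it depends only on $d$, $\theta$ and the data in Lemma 1. Finally,
$$\ell=1+\log(\beta^\theta/\alpha).$$

### 3.2. Improved Log-Sobolev constant

**Theorem 3.** We have $D_{TV}(\nu,\pi_\beta)\le\alpha$ and $C_{LSI}(\nu)\le C\Lambda$, where

1. $\Lambda=1/\alpha$ in general;
2. $\Lambda=\log(1/\alpha)$ if the global minimizer is unique and non-degenerate and $\alpha\ge e^{-c\beta}$.

Taking $\alpha=e^{-c\beta}$ in part 2 gives the combination sought by Choi and Wang: an exponentially small bias and a constant $\mathcal O(\beta)$. For any fixed bias, the dependence on $\beta$ disappears.

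**Remark (Dependence on the barrier).** For any $b\in(0,1]$, the proof gives
$$C_{LSI}(\nu)\le\frac{C}{\alpha}\big(C_{LSI}(\pi_b)+b^{-1}\big)\int e^{-b(H-H^*)}dx \tag{3.4}$$
with $C$ local. Suppose that $H$ is a $1$-strongly convex function plus a function of oscillation at most $M\ge1$, so that all barriers are at most $M$. Choose $b\in(1/(2M),1/M]$. The Bakry–Émery criterion and bounded perturbation give $C_{LSI}(\pi_b)\le e/b$, and the integral is at most $e(2\pi/b)^{d/2}$. Hence $C_{LSI}(\nu)\le CM^{1+d/2}/\alpha$ with $C$ local.

### 3.3. Improved bound on total variation mixing

The following is the main result.

**Theorem 4.** Let $\Lambda$ be as in Theorem 3. Put $K=\ell^3\beta^{(1-\theta)/2}$ for (3.2) and $K=1$ for (3.3). Suppose $D_0=D_{KL}(\rho_0\|N(0,I))<\infty$ and $0<\eta\le c/(\Lambda\ell)$. Then, for all $k\ge0$,
$$D_{TV}(\rho_k,\pi_\beta)\le C\exp\Big(-\frac{c\,\eta k}{\beta\Lambda}\Big)\sqrt{D_0+\log(1/\alpha)}+C\eta K\sqrt\Lambda+\alpha .$$
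The same bound without the last term holds for $D_{TV}(\rho_k,\nu)$.

With $\alpha=\epsilon/2$ and $\theta=0$, the chain (3.3) therefore reaches any fixed accuracy $\epsilon$ in $\mathcal O(\beta)$ steps. The bias $\alpha$ can also be removed by one test at the end of the run.

**Corollary 5.** Let $\epsilon\in(0,1/2]$ and $\alpha=1/2$, and take $\theta=0$ for (3.3). Start from $N(0,I)$, use $\eta=c\epsilon/K$, and run
$$k=\lceil C\beta K\epsilon^{-1}\log(1/\epsilon)\rceil$$
steps. Accept $Y_k$ with probability $\gamma_J(H(Y_k))$, and otherwise restart. The expected number of runs is at most $4$. The output $Y$ satisfies
$$D_{TV}(\operatorname{Law}(Y),\pi_\beta)\le\epsilon,\qquad \mathbb P(H(Y)>H^*+t)\le\epsilon+Ce^{-\beta t/2}\quad(t>0).$$

The table in Section 1.1 follows by taking $\theta$ close to $1$ or $\theta=0$. In the setting of Theorem 3(2), one may instead take $\alpha=\epsilon/2$ and omit the test, at the price of a power of $\log(1/\epsilon)$.

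**Proposition 6.** For $\epsilon\in(0,1/2]$, numbers satisfying (3.1) can be computed with probability at least $1-\epsilon$ from $C\beta\log(1/\epsilon)$ evaluations of $H$ and $\nabla H$, without knowing $H^*$.

### 3.4. Optimality of the bounds

**Proposition 7.** In parts 1–3, let $\beta$ be large and $e^{-c\beta}\le\alpha\le c$.

1. Suppose $\mathcal S$ consists of at least two non-degenerate minimizers. Every probability measure $\mu$ with $D_{TV}(\mu,\pi_\beta)\le\alpha$ has $C_{PI}(\mu)\ge c/\alpha$.
2. Suppose $H$ has a non-degenerate local minimizer that is not global. Every $\mu\propto e^{-\varphi(H)}$ with $\varphi$ non-decreasing and $D_{TV}(\mu,\pi_\beta)\le\alpha$ has $C_{LSI}(\mu)\ge c\log(1/\alpha)$.
3. For $H$ as in part 2, consider any recursion $Y_{k+1}=Y_k-\eta\chi_k\nabla H(Y_k)+\sqrt{2\eta/\beta}\,\xi_k$, with $Y_0\sim N(0,I)$, $\eta\le1/L$, and $\chi_k\in[0,1]$ chosen before $\xi_k$ is drawn. Then $D_{TV}(\rho_k,\pi_\beta)\ge c$ for all $k\le c\beta/\eta$.
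4. For $d\ge3$ there is $H\in C^\infty$ satisfying Assumption 2.1, but not Assumption 2.2, such that
$$\inf\{C_{PI}(\mu):\ \mu\propto e^{-\varphi(H)},\ D_{TV}(\mu,\pi_\beta)\le1/4\}\to\infty\quad\text{as }\beta\to\infty .$$

Thus both orders in Theorem 3 are sharp, the time scale $\beta/\eta$ in Theorem 4 is necessary, and smoothness cannot replace Assumption 2.2. Part 3 concerns the law of the chain and is not a lower bound for arbitrary algorithms. We do not know whether (3.2) itself attains the exponent $1$ when $\theta_*<1$.

## Appendix A. Proofs of the main results

Adding a constant to $H$, and rescaling the $\hat Z_j$ accordingly, changes neither $\nu$ nor the chains. We therefore take $H^*=0$. Taylor's inequality and $H\ge0$ give
$$|\nabla H|^2\le2LH,\qquad H(x)\le2H(x')+L|x-x'|^2. \tag{A.1}$$
By Assumption 2.1, $H\asymp|\nabla H|^2\asymp|x|^2$ at infinity.

### A.1. The modified Gibbs distribution and the charts

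All $Z_s$ are finite, so $\nu$ exists and equals a mixture $\sum_jp_j\pi_{\beta_j}$. By (3.1), $w_j/4\le p_j/p_J\le4w_j$. Since $\sum_{j<J}w_j\le\alpha/4$,
$$p_J\ge1-\alpha,\qquad w_j/8\le p_j\le4w_j,\qquad \nu\ge\frac{\alpha}{128}\pi_b,\qquad \gamma_j(H)=\frac{p_j\pi_{\beta_j}}{\nu}. \tag{A.2}$$
In particular, $D_{TV}(\nu,\pi_\beta)\le\alpha$.

**Proof of Lemma 1.** The set $\mathcal S$ is compact, and each of its neighbourhoods contains $\{H\le\delta\}$ for small $\delta$. It suffices to construct charts covering a neighbourhood of each $x_0\in\mathcal S$.

In case (a), the identity theorem shows that the interior of $\mathcal S$ is closed. It is also open and bounded, hence empty. Hironaka's theorem (Watanabe 2009, Theorem 2.3) then gives a proper analytic map $\Psi$ from a $d$-dimensional manifold onto a neighbourhood of $x_0$, which is an isomorphism over the complement of the null set $\{H=0\}$. Near each point of $\Psi^{-1}(x_0)$ there are centred coordinates in which $H\circ\Psi=y^N$ and $\det\Psi'$ is $y^a$ times a non-vanishing analytic function.

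Cover this compact fibre by finitely many small coordinate cubes. By properness, they cover the preimage of a neighbourhood of $x_0$. Split them into orthants and rescale. The change of variables formula gives (2.1).

In case (b), there are local $C^1$ coordinates $(x',x'')\in\mathbb R^n\times\mathbb R^{d-n}$ in which $H\asymp|x'|^2$. After rescaling, use
$$x'=y_1(\pm1,\pm y_2,\dots,\pm y_n),\qquad x''=(\pm y_{n+1},\dots,\pm y_d),$$
with all choices of signs and all permutations of the entries of $x'$. These charts have $y^N=y_1^2$ and $y^a=y_1^{n-1}$. ∎

Let $m$ be the largest number of indices, within one chart, for which $(a_i+1)/N_i=\lambda$. Put $\zeta(s)=(1+s)^{-\lambda}\log^{m-1}(e+s)$.

**Lemma 8 (Partition functions).** With local constants, $\sum_\Phi\int e^{-sy^N}d\mu_a\asymp\zeta(s)$ for $s>0$. For $b\in(0,1]$ and $s\ge b$, again with local constants,
$$c\zeta(s)\le Z_s\le CZ_b\zeta(s),\qquad \pi_s\le CZ_be^{-s\delta/2}\pi_b\ \text{ on }V^c. \tag{A.3}$$
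Consequently, with constants depending on $H$,
$$ct^{-\lambda}\le Z_{st}/Z_s\le Ct^{-\theta}\qquad(s\ge1/4,\ t\ge1). \tag{A.4}$$

**Proof.** Under normalized $\mu_a$, the variable $-\log y^N$ is a sum of independent exponential variables with rates $(a_i+1)/N_i$. If the least rate is $r$ and occurs $n$ times, its tail at $T\ge0$ is of order $(1+T)^{n-1}e^{-rT}$. Hence $\sum_\Phi\mu_a\{y^N\le t\}\asymp\zeta(1/t)$. The first claim follows from
$$\int e^{-sy^N}d\mu_a=\int_0^\infty e^{-u}\mu_a\{y^N\le u/s\}\,du .$$
By (2.1),
$$c\zeta(s)\le Z_s\le C\zeta(s)+Z_be^{-(s-b)\delta}.$$
Moreover, $Z_b\ge Z_1\ge c$, and $\pi_s/\pi_b\le(Z_b/Z_s)e^{-(s-b)\delta}$ on $V^c$. This proves (A.3). For (A.4), take $b=1/4$ and use $\theta<\lambda$. ∎

### A.2. Proof for the improved Log-Sobolev constant

Fix $\theta'\in(\theta,\theta_*)$ and put $\lambda'=\lambda-\theta'\in(0,\lambda)$. The next lemma controls a concentrated Gibbs measure by a weight whose total mass stays bounded as the temperature falls.

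**Lemma 9 (Trace inequality).** For one chart and $s\ge1$, let
$$\sigma(dy)=\zeta(s)^{-1}e^{-sy^N/A}\mu_a(dy),\qquad \omega(dy)=(y^N+1/s)^{-\lambda'}\mu_a(dy).$$
There are local constants $q>2$ and $C$, independent of $s$, such that every $g\in C^1([0,1]^d)$ satisfies
$$\|g\|_{L^q(\sigma)}^2\le C\int|\nabla g|^2d\omega+C\int g^2d\mu_a .$$

**Proof.** Let $Q=\bar y+r[0,1]^d$ be a dyadic cube, and put $t=\max_Qy^N\in[r^{|N|},1]$. Obtain $a',N'$ from $a,N$ by setting to zero the entries with $\bar y_i\ne0$. Those coordinates vary by at most a factor $2$ on $Q$. Writing $y=\bar y+rv$, we therefore have, uniformly in $Q$,
$$y^N\asymp t\,v^{N'},\qquad \mu_a(dy)\asymp\mu_a(Q)\,v^{a'}dv .$$

*Step 1: a Poincaré inequality on $Q$.* Substitute $v_i=e^{-u_i}$. Up to normalization and bounded factors, $\omega|_Q$ becomes the measure on $[0,\infty)^d$ with density
$$\exp\Big(-\sum_i(a_i'+1-\lambda'N_i')u_i\Big)\Big(1+\frac{e^{N'\cdot u}}{st}\Big)^{-\lambda'} .$$
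This density is log-concave. Since $\lambda'<\lambda$, the first factor is a product of exponential densities with rates bounded below. The second factor is non-increasing in each $u_i$. By Chebyshev's association inequality, applied conditionally on the other coordinates, it can only decrease the mean of $u_i^2$.

The second moment is thus bounded uniformly in $s$ and $Q$. The map $u\mapsto v$ is $1$-Lipschitz, so Proposition 2(1) and (3) give
$$\int_Q|g-g_Q|^2d\omega\le Cr^2\int_Q|\nabla g|^2d\omega, \tag{A.5}$$
where $g_Q$ is the $\omega$-average of $g$ on $Q$.

*Step 2: comparison of masses.* The function $v^{N'}$ does not involve the discarded coordinates, and $v^{N'}\ge v^N$. By Lemma 8,
$$\int e^{-cst\,v^{N'}}v^{a'}dv\le C\int e^{-cst\,v^{N}}v^{a}dv\le C\zeta(st).$$
Also $\zeta(st)/\zeta(s)\le2^\lambda(t+1/s)^{-\lambda}$ and $\omega(Q)\ge(t+1/s)^{-\lambda'}\mu_a(Q)$. Hence
$$\sigma(Q)\le Ct^{-\theta'}\omega(Q)\le Cr^{-\theta'|N|}\omega(Q),\qquad \omega(Q)\ge cr^{d+|a|}.$$
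It follows that
$$\frac{r^2\sigma(Q)^{2/q}}{\omega(Q)}\le Cr^{\iota},\qquad \iota=2-\frac{2\theta'|N|}{q}-(d+|a|)\Big(1-\frac2q\Big). \tag{A.6}$$
Since $\theta'|N|<2$, we can fix $q>2$ such that $\iota>0$ in every chart.

*Step 3: chaining.* Let $g_n$ equal $g_Q$ on each dyadic cube $Q$ of side $2^{-n}$. If $Q'$ is a child of $Q$, then
$$|g_{Q'}-g_Q|^2\le\omega(Q')^{-1}\int_Q|g-g_Q|^2d\omega .$$
Using $q\ge2$, (A.5), and (A.6) for $Q'$, we get
$$\|g_{n+1}-g_n\|_{L^q(\sigma)}^2\le\sum_{Q'}\sigma(Q')^{2/q}|g_{Q'}-g_Q|^2\le C2^{-\iota n}\int|\nabla g|^2d\omega .$$
Since $g_n\to g$ uniformly, summing the norms gives $\|g-g_0\|_{L^q(\sigma)}^2\le C\int|\nabla g|^2d\omega$.

Finally, $\sigma$ has bounded mass, and $\mu_a\le C\omega$ implies $g_0^2\le C\int g^2d\mu_a+C\int|g-g_0|^2d\omega$. Apply (A.5) to the unit cube. ∎

Write $\mathcal E(g)=\int|\nabla g|^2d\nu$.

**Lemma 10.** For $b\in(0,1]$, $s\in[b,\beta]$ and $g\in C^1(\mathbb R^d)$, with $C$ local,
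$$\|g\mathbf 1_V\|_{L^q(\pi_s)}^2\le CZ_b\Big(\pi_b(g^2)+\frac{\mathcal E(g)}{\alpha b}\Big). \tag{A.7}$$
For $b\in(1/2,1]$, with $C$ depending on $H$,
$$\alpha\,\pi_s(g^2)\le C\big(\nu(g^2)+\mathcal E(g)\big). \tag{A.8}$$

**Proof.** Let $\Omega$ be the union of the chart images. For $x\in\Omega$, take the largest $j<J$ with $\beta_j\le\max\{1,1/H(x)\}$. Then $\beta_jH(x)\le A$ and $2\beta_j\ge(H(x)+1/\beta)^{-1}$. By (A.2) and (A.3),
$$\nu(x)\ge p_j\pi_{\beta_j}(x)\ge\frac{c\alpha}{Z_b}\,\frac{2^{-\theta j}\beta_j^\lambda}{(j+1)^{m+1}}\ge\frac{c\alpha}{Z_b}2^{-\theta'j}\beta_j^{\lambda}\ge\frac{c\alpha b}{Z_b}\big(H(x)+1/\beta\big)^{-\lambda'} .$$
Also $\pi_b\ge e^{-A}/Z_b$ on $\Omega$.

By (2.1) and (A.3), $\pi_s|_V\le C\sum_\Phi\Phi_\#\sigma$, where $\sigma$ has parameter $\max\{s,1\}\le\beta$. Apply Lemma 9 to each $g\circ\Phi$ and push forward using (2.1). The two lower bounds above give (A.7). Estimate (A.8) follows from (A.7) on $V$, (A.3) on $V^c$, and $\alpha\pi_b\le128\nu$. ∎

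We also need a standard high-temperature estimate, in a slightly perturbed form.

**Lemma 11.** For $b\in(1/2,1]$ and $0\le t\le b/(4L)$, the measure $\mu\propto\pi_be^{t|\nabla H|^2}$ has $C_{LSI}(\mu)\le C$.

**Proof.** The potential $U_0=bH-t|\nabla H|^2$ satisfies
$$bH/2\le U_0\le H,\qquad |\nabla U_0|\le2|\nabla H|,\qquad \nabla U_0\cdot\nabla H\ge\tfrac b2|\nabla H|^2 .$$
Integration by parts gives
$$\int g^2(\nabla U_0\cdot\nabla H-\operatorname{tr}\nabla^2H)\,d\mu=2\int g\nabla g\cdot\nabla H\,d\mu .$$
Hence $\int g^2(|\nabla H|^2-C)\,d\mu\le C\int|\nabla g|^2d\mu$. Since $|\nabla H|\to\infty$, this and the Poincaré inequality on a large ball give $C_{PI}(\mu)\le C$.

For $\mu(g^2)=1$, apply the Euclidean Log-Sobolev inequality $\int F^2\log F^2dx\le\int|\nabla F|^2dx$ to $F=g\sqrt\mu$. As $U_0\le C(1+|\nabla H|^2)$, we obtain $\operatorname{Ent}_\mu(g^2)\le C\int|\nabla g|^2d\mu+C$. Proposition 2(2) and the Poincaré inequality remove the additive constant. ∎

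**Proof of Theorem 3 and (3.4).** By Proposition 2(2), it suffices to bound $\operatorname{Ent}_\nu(g^2)+\nu(g^2)$ after subtracting a convenient constant from $g$. First arrange $\pi_b(g)=0$, and put
$$t=Z_b\big(C_{LSI}(\pi_b)+b^{-1}\big)\mathcal E(g)/\alpha,\qquad \alpha'=\alpha+e^{-\beta\delta/2}.$$
By (A.2) and (A.7),
$$Z_b\big(\pi_b(g^2)+\operatorname{Ent}_{\pi_b}(g^2)\big)\le Ct,\qquad \int_V|g|^qd\pi_{\beta_j}\le Ct^{q/2}\quad(0\le j\le J). \tag{A.9}$$
By (A.3), $\nu\le CZ_b\alpha'\pi_b$ on $V^c$. In particular, $\nu(g^2)\le Ct$.

Let $r\ge t$. On $V$, use $g^2\log(g^2/r)\le Cr^{1-q/2}|g|^q$. On $V^c$, use
$$\int g^2\log_+(g^2/r)\,d\pi_b\le\operatorname{Ent}_{\pi_b}(g^2)+C\pi_b(g^2),$$
which holds because $r\ge c\,\pi_b(g^2)$. Together these give
$$\operatorname{Ent}_\nu(g^2)\le Cr^{1-q/2}t^{q/2}+C\alpha't+\nu(g^2)\log\frac r{\nu(g^2)} . \tag{A.10}$$
For $r=t$ the right side is at most $Ct$. This proves (3.4), and Lemma 11 gives part 1.

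For part 2, shrink $\delta$ so that $V$ is convex and $H$ is strongly convex on $V$. Assume $\alpha\ge e^{-\beta\delta/2}$. Then $\alpha'\le2\alpha$ and $t\asymp\mathcal E(g)/\alpha$.

Subtract from $g$ its mean under $\pi_\beta(\cdot\mid V)$. Since $\pi_\beta(V)\ge c$, the square of this mean is at most $Ct$. Hence (A.9) and (A.10) remain valid. The measure $\pi_\beta(\cdot\mid V)$ is strongly log-concave, with Poincaré constant at most $C/\beta$, and $\pi_\beta\le2\nu$. Therefore
$$\nu(g^2)\le\int_Vg^2d\pi_\beta+C\alpha t\le C\mathcal E(g).$$
Taking $r=t\alpha^{-2/(q-2)}$ in (A.10) yields $\operatorname{Ent}_\nu(g^2)\le C\log(1/\alpha)\,\mathcal E(g)$. ∎

**Lemma 12.** For $b\in(1/2,1]$ and $0\le t\le b/(4L)$, the measure $\hat\nu\propto\nu e^{t|\nabla H|^2}$ also has $C_{LSI}(\hat\nu)\le C\Lambda$.

**Proof.** Let $\mu$ be as in Lemma 11. The added factor is at least $1$ and is bounded on $V$. Its integrals against $\nu$ and $\pi_b$ are bounded, by (A.1) and (A.4). Hence
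$$\hat\nu\ge c\nu,\qquad \mu\ge c\pi_b,\qquad \hat\nu\ge c\alpha\mu,\qquad \hat\nu\le C\nu\text{ on }V,\qquad \hat\nu\le C\alpha'\mu\text{ on }V^c .$$
The preceding proof therefore applies with $(\hat\nu,\mu)$ in place of $(\nu,\pi_b)$. ∎

### A.3. Proof for the improved bound on total variation mixing

Put $h=\eta/\beta$ and $U=\phi(H)$. The step-size hypothesis makes $\eta\ell$ and $\eta\ell\Lambda$ as small as we need. We show that each chain is nearly reversible with respect to an explicit measure, and that entropy dissipation absorbs the defect.

**Lemma 13 (Derivatives of the landscape).** For all $u\ge0$,
$$\sum_{j\ge1}\gamma_j(u)e^{\beta_ju/(4\ell)}\le C. \tag{A.11}$$
Moreover, $\|\nabla^2U\|\le C\ell\beta$, $\ 0\le u(\phi'(u)^2-b^2)\le C\ell\beta$, and
$$\|\nabla^3U\|^2\le C\ell^6\Big(\beta^2+\alpha\sum_{i=1}^J\beta_i^{3-\theta}\frac{\pi_{\beta_i}}\nu\Big). \tag{A.12}$$

**Proof.** For $j\ge1$, (A.2) and (A.4) give $\gamma_j\le\gamma_j/\gamma_{j-1}\le Ce^{\ell-\beta_ju/2}$. Thus $\gamma_j\le\gamma_j^{1/\ell}\le Ce^{-\beta_ju/(2\ell)}$. In (A.11), the indices with $\beta_ju\le\ell$ contribute at most $e$. The remaining terms have bounded sum because the $\beta_j$ grow geometrically.

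Up to sign, $\phi''$ and $\phi'''$ are central moments of $\beta_j$ under the weights $\gamma_j$. Comparison with an independent copy gives, for $n=2,3$,
$$|\phi^{(n)}|\le2\sum_{i<j}\gamma_i\gamma_j\beta_j^n\le2(1-\gamma_J)\sum_{j\ge1}\gamma_j\beta_j^n .$$
By (A.11), $u\sum_{j\ge1}\gamma_j\beta_j^2\le C\ell\beta$. Together with (A.1), this proves the bounds on $\nabla^2U$ and $\phi'$. At a point where $H=u$, the chain rule also gives
$$\|\nabla^3U\|\le C\beta+C(1-\gamma_J)\sum_{j\ge1}\gamma_j\beta_j^{3/2}(1+\beta_ju)^{3/2}.$$

If $\beta_1u>1$, then $\beta_j\le2\beta_ju$, and the sum is at most $C\ell^3$ by (A.11). This proves (A.12) in that case.

Otherwise, let $i\ge1$ be the largest index with $\beta_iu\le1$. Then $\beta_j\le2\beta_i(1+\beta_ju)$ for all $j$, so the sum is at most $C\ell^3\beta_i^{3/2}$. At this point, (A.4) gives
$$\frac{\pi_{\beta_j}}{\pi_{\beta_i}}\le C2^{-\theta(i-j)}\quad(j\le i),\qquad \frac{\pi_{\beta_j}}{\pi_{\beta_i}}\le C2^{\lambda(j-i)}e^{-2^{j-i-1}}\le C\quad(j>i).$$
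Hence $(1-\gamma_J)\nu=\sum_{j<J}p_j\pi_{\beta_j}\le C\alpha\beta_i^{-\theta}\pi_{\beta_i}$. Since $(1-\gamma_J)^2\le1-\gamma_J$, (A.12) follows. ∎

Let $\psi_j=h\beta_j^2|\nabla H|^2/4$, so that $\psi_j\le L\eta\beta_jH/2$. Define the reference measure $\tilde\nu\propto\nu e^\psi$ by
$$\psi=\tfrac h4|\nabla U|^2\ \text{ for (3.2)},\qquad e^\psi=\sum_j\gamma_j(H)e^{\psi_j}\ \text{ for (3.3)} .$$
In both cases Lemma 13 gives $\psi_0\le\psi\le\psi_0+C$. Jensen's inequality and (A.4) give
$$1\le\nu(e^\psi)\le\sum_jp_j\,\pi_{\beta_j}(e^{\beta_jH/2})^{L\eta}\le1+C\eta .$$
Consequently,
$$D_{TV}(\tilde\nu,\nu)\le C\eta,\qquad c\nu\le\tilde\nu\le C\nu e^{ChH},\qquad \tilde\nu(e^{H/8})\le C. \tag{A.13}$$

Let $P$ be the transition kernel. For $D_{KL}(\rho\|\tilde\nu)<\infty$, define the dissipation
$$\mathcal D(\rho)=D_{KL}(\rho\|\tilde\nu)-D_{KL}(\rho P\|\tilde\nu P).$$

**Lemma 14.** We have $\mathcal D(\rho)\ge\kappa D_{KL}(\rho\|\tilde\nu)$, where $\kappa=ch/\Lambda\le1$.

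**Proof.** The kernel $P$ is a drift step $R$ followed by convolution with $\mathcal N_{2h}$. By data processing and Proposition 2(4), it suffices to prove $C_{LSI}(\tilde\nu R)\le C\Lambda$. Let $\hat\nu\propto\nu e^{\psi_0}$, to which Lemma 12 applies.

For (3.2), $\tilde\nu\asymp\hat\nu$ and the drift map is $2$-Lipschitz, so the claim follows.

For (3.3), the maps $T_j=\mathrm{id}-h\beta_j\nabla H$ are uniformly bi-Lipschitz diffeomorphisms. By (A.1), they satisfy $(1-C\eta)H\le H\circ T_j\le H$. The measure $(T_0^{-1})_\#(\tilde\nu R)$ is proportional to $\sum_j(T_0^{-1}T_j)_\#(p_j\pi_{\beta_j}e^{\psi_j})$. Its density is therefore comparable to
$$\hat\nu\cdot\Big(\gamma_0(H)+\sum_{j\ge1}\gamma_j(H)\,e^{\mathcal O(1+\eta\beta_jH)}\Big).$$
The bracket is bounded above by (A.11). By Jensen's inequality and (A.11), it is at least $e^{-C-C\eta\ell}$. Proposition 2(1) completes the proof. ∎

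We next compute the defect of reversibility. For a function $F$, let
$$\tau_F(x,y)=F(y)-F(x)-\tfrac12(y-x)\cdot\big(\nabla F(x)+\nabla F(y)\big).$$
This is the error of the trapezoidal rule. With suprema over the segment $[x,y]$,
$$|\tau_F(x,y)|\le\min\big\{\sup\|\nabla^2F\|\,|y-x|^2,\ \sup\|\nabla^3F\|\,|y-x|^3\big\}. \tag{A.14}$$

Let $\Gamma(x,j,y)$ be the joint density of one step started from $\tilde\nu$. The index $j$ is absent for (3.2). Put $F=U$ for (3.2) and $F=\beta_jH$ for (3.3). When the Gaussian kernel is expanded, the term $h|\nabla F(x)|^2/4$ cancels. Thus $\Gamma$ is a constant, depending only on $j$, times
$$\exp\Big(-F(x)-\frac{|y-x|^2}{4h}-\frac12(y-x)\cdot\nabla F(x)\Big).$$
Hence $\Gamma(y,j,x)=\Gamma(x,j,y)e^{-\Delta}$, where $\Delta=\tau_F(x,y)$.

Write $\mathbb E_x$ for expectation over one step from $x$. Then $\tilde\nu P(x)=\tilde\nu(x)\mathbb E_xe^{-\Delta}$. Define
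$$W(x)=\mathbb E_x\Delta+\log\mathbb E_xe^{-\Delta}\ge0 .$$
Compare the joint law of one step from $\rho$ with the reversed law $\Gamma(y,j,x)$. The latter has $x$-marginal $\tilde\nu P$ and $y$-marginal $\tilde\nu$. The relative entropy between their conditional laws given $x$ is $W(x)$. The chain rule and data processing yield
$$D_{KL}(\rho P\|\tilde\nu)\le D_{KL}(\rho\|\tilde\nu P)+\rho(W). \tag{A.15}$$

**Lemma 15.** If $\eta K\le c$, then $\rho(W)\le\frac12\mathcal D(\rho)+Ch\eta^2K^2$.

**Proof.** Write one step as $y=x-hs\nabla H(x)+\sqrt{2h}\,\xi$, where $s=\phi'(H(x))$ or $s=\beta_j$. Put $S=1+|\xi|^2+hs^2H(x)$. Lemma 13 and (A.14) give
$$|y-x|^2\le ChS,\qquad |\Delta|\le C\eta\ell S,\qquad \mathbb E_xe^{S/4}\le Ce^{ChH(x)} .$$
For (3.3), the last bound uses (A.11) and the fact that index $j$ has probability at most $\gamma_je^{\psi_j}$. Jensen's inequality and $\log t\le t-1$ now give, respectively,
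$$W\le2\log\mathbb E_xe^{|\Delta|}\le C\eta\ell(1+hH),\qquad W\le\tfrac12\mathbb E_x\big[\Delta^2e^{|\Delta|}\big]. \tag{A.16}$$
Split $W=W_1+W_2$, where $W_1=W\mathbf 1_{\{H\le1/h\}}$.

*The term $W_2$.* By (A.16), $4W_2/\kappa\le C\eta\ell\Lambda H\le H/16$. The variational formula for entropy, Lemma 14 and (A.13) give
$$\rho(W_2)\le\frac\kappa4\Big(D_{KL}(\rho\|\tilde\nu)+\log\tilde\nu(e^{4W_2/\kappa})\Big)\le\frac14\mathcal D(\rho)+C\kappa e^{-1/(16h)} .$$
The last term is at most $Ch^3\le Ch\eta^2$.

*The term $W_1$ for (3.3).* By (A.14), $|\Delta|\le C\beta h^{3/2}S^{3/2}$. Hence $W_1\le C\beta^2h^3=Ch\eta^2$, which finishes this case.

*The term $W_1$ for (3.2).* Suppose $H(x)\le1/h$. Then $h|\nabla U(x)|^2\le C$ by Lemma 13. For $x'\in[x,y]$, Taylor's formula and (A.1) give
$$|U(x')-U(x)|\le C\sqrt S+C\eta\ell S,\qquad \beta_iH(x')\ge\beta_{i-1}H(x)-C\eta S .$$
Thus $(\pi_{\beta_i}/\nu)(x')\le Ce^{S/16}(\pi_{\beta_{i-1}}/\nu)(x)$. Combining (A.12), (A.14) and (A.16), we get
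$$W_1\le Ch^3\ell^6\Big(\beta^2+\alpha\sum_{i=1}^J\beta_i^{3-\theta}\frac{\pi_{\beta_{i-1}}}\nu\Big).$$
Note that $h^2\ell^6\beta^{3-\theta}=\eta^2K^2$. By (A.8) and (A.13), every $v\in C^1$ therefore satisfies
$$\int W_1v^2d\tilde\nu\le Ch\eta^2K^2\int\big(v^2+|\nabla v|^2\big)d\tilde\nu . \tag{A.17}$$

Let $g=\sqrt{\rho/\tilde\nu}$, $g_1=\sqrt{\rho P/\tilde\nu P}$ and $v=Pg_1$. The dissipation $\mathcal D(\rho)$ is the relative entropy of $g(x)^2\Gamma$ with respect to $g_1(y)^2\Gamma$. Relative entropy dominates squared Hellinger distance, so
$$\mathcal D(\rho)\ge\mathbb E_\Gamma\big(g(x)-g_1(y)\big)^2=\int(g-v)^2d\tilde\nu+\int\operatorname{Var}_{P(x,\cdot)}(g_1)\,\tilde\nu(dx).$$
The function $v$ is a Gaussian convolution composed with the $2$-Lipschitz drift map. Differentiating the kernel and applying Cauchy–Schwarz gives
$$|\nabla v(x)|^2\le2h^{-1}\operatorname{Var}_{P(x,\cdot)}(g_1).$$
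Also $\tilde\nu(v^2)\le1$, and $W_1\le C\eta\ell$ by (A.16). Using $g^2\le2(g-v)^2+2v^2$ and (A.17), we conclude that
$$\rho(W_1)\le C(\eta\ell+\eta^2K^2)\,\mathcal D(\rho)+Ch\eta^2K^2 .$$
The coefficient of $\mathcal D(\rho)$ is at most $1/4$ when the constants $c$ are small enough. ∎

**Proof of Theorem 4.** We may assume $\eta K\le c$, since otherwise the claimed bound is trivial. Put
$$e_k=D_{KL}(\rho_k\|\tilde\nu),\qquad e_k'=D_{KL}(\rho_k\|\tilde\nu P),\qquad \Sigma_k=e_k+e_k' .$$

By (A.2), (A.13) and (A.16), both $\tilde\nu$ and $\tilde\nu P=\tilde\nu\,\mathbb E_xe^{-\Delta}$ are at least $c\alpha e^{-C|x|^2}$. The variational formula gives $\rho_0(|x|^2)\le C(1+D_0)$. Hence $\Sigma_0\le C(D_0+\log(1/\alpha))$.

Let $E=Ch\eta^2K^2$ be the error term in Lemma 15. By definition, $e_{k+1}'=e_k-\mathcal D(\rho_k)$. By (A.15) and Lemma 15, $e_{k+1}\le e_k'+\frac12\mathcal D(\rho_k)+E$. Adding these and using Lemma 14 gives
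$$\Sigma_{k+1}\le\Sigma_k-\tfrac\kappa2e_k+E .$$
Apply this twice and use $e_k+e_{k+1}\ge\Sigma_{k+1}\ge\Sigma_{k+2}-E$. We obtain
$$(1+\kappa/2)\Sigma_{k+2}\le\Sigma_k+3E .$$
Therefore $e_k\le Ce^{-c\kappa k}\Sigma_0+CE/\kappa$, and $E/\kappa\le C\Lambda\eta^2K^2$. Pinsker's inequality and (A.13) give the bound on $D_{TV}(\rho_k,\nu)$. Adding $D_{TV}(\nu,\pi_\beta)\le\alpha$ completes the proof. ∎

### A.4. Proofs for removing the bias and learning the landscape

**Proof of Corollary 5.** The stated parameters satisfy the hypothesis of Theorem 4 and give $D_{TV}(\rho_k,\nu)\le\epsilon/4$. By (A.2), $\gamma_J(H)\nu=p_J\pi_\beta$ with $p_J\ge1/2$. A run is therefore accepted with probability at least $1/4$. After normalization, the accepted law is within $2D_{TV}(\rho_k,\nu)/p_J\le\epsilon$ of $\pi_\beta$. Finally,
$$\pi_\beta(H>t)\le e^{-\beta t/2}Z_{\beta/2}/Z_\beta\le Ce^{-\beta t/2}. \qquad ∎$$

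**Proof of Proposition 6.** We estimate successive ratios, as in Ge, Lee and Risteski (2018). The ratio
$$r_j=Z_{\beta_{j+1}}/Z_{\beta_j}=\pi_{\beta_j}(e^{-\beta_jH})$$
is the mean of a $[0,1]$-valued variable, and $r_j\ge c$ by (A.4). Put $\epsilon_j=(J-j)^{-2}/4$.

Take $C\epsilon_j^{-2}\log(2^{J-j+1}/\epsilon)$ independent samples whose law is within $c\epsilon_j$ of $\pi_{\beta_j}$, and let $\hat r_j$ be the empirical mean of $e^{-\beta_jH}$. By Hoeffding's inequality, $|\log(\hat r_j/r_j)|\le\epsilon_j$ except with probability $2^{j-J}\epsilon$. This relative error is unchanged by adding a constant to $H$, so the procedure does not use $H^*$.

Set $\hat Z_0=1$ and $\hat Z_{j+1}=\hat r_j\hat Z_j$. Since $\sum_j\epsilon_j<\log2$, condition (3.1) holds as long as no estimate has failed.

For $j\ge1$, draw the samples by Corollary 5, using (3.3) at inverse temperature $\beta_j$ and the numbers $\hat Z_0,\dots,\hat Z_j$. Stop after $C\log(1/\epsilon_j)$ runs, which adds at most $c\epsilon_j$ to the error. For $j=0$, use ordinary LMC. It needs a number of steps polynomial in $1/\epsilon_0$, because $\pi_b$ is log-smooth and satisfies a Log-Sobolev inequality (Vempala and Wibisono 2019, Theorem 1). The total cost is at most
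$$C\sum_{j<J}\beta_j(J-j)^C\log(1/\epsilon)\le C\beta\log(1/\epsilon). \qquad ∎$$

### A.5. Proof for the optimality of the bounds

**Proof of Proposition 7.**

*Part 1.* Take a smooth compactly supported $g$ that equals $1$ near one global minimizer and $0$ near the others. By Laplace's method, each well has $\pi_\beta$-mass bounded below, while the support of $\nabla g$ has exponentially small mass. Hence $\operatorname{Var}_\mu(g)\ge c$ and $\int|\nabla g|^2d\mu\le C\alpha$.

*Part 2.* Let $x_2$ be the local minimizer, and let $B=B(x_2,r)$ be a ball on which $H$ is strongly convex. Choose $t>0$ with $H>H(x_2)+2t$ on $\partial B$. Let $g=\chi(H)\mathbf 1_B$, where $\chi$ is smooth, equals $1$ below $H(x_2)+t$, and vanishes above $H(x_2)+2t$.

Since $\varphi$ is non-decreasing, the density of $\mu$ at any point where $\nabla g\ne0$ is at most its density at any point of $B\cap\{H\le H(x_2)+t\}$. Thus $\int|\nabla g|^2d\mu\le C\mu(g^2)$. On the other hand, $\mu(B)\le C\alpha$, and Jensen's inequality gives
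$$\operatorname{Ent}_\mu(g^2)\ge\mu(g^2)\log(1/\mu(B)).$$

*Part 3.* On the same ball, $\nabla H(y)=A_y(y-x_2)$ for a symmetric matrix $0\preceq A_y\preceq LI$. The drift step therefore does not increase $|y-x_2|$. If $T$ is the exit time from $B$, then
$$\mathbb E\big[|Y_{k\wedge T}-x_2|^2\,\big|\,Y_0\big]\le|Y_0-x_2|^2+2d\eta k/\beta .$$
Given $|Y_0-x_2|\le r/2$, Markov's inequality shows that $T>k$ with probability at least $1/2$ whenever $k\le r^2\beta/(8d\eta)$. Hence $\rho_k(B)\ge c$, whereas $\pi_\beta(B)\to0$.

*Part 4.* Choose a rapidly decreasing sequence $r_n\to0$. Let $\Psi$ be smooth and non-decreasing, flat at $0$, positive on $(0,\infty)$, and constant on each interval $[r_n^{d+1},r_n]$, with $\Psi(0)=0$. Fix $x_1\ne0$. Let $H$ be smooth and even, equal to $\Psi(|x\mp x_1|)$ near $\pm x_1$, positive elsewhere, and equal to $|x|^2$ outside a compact set.

Any probability density proportional to $e^{-\varphi(H)}$ is constant on the annulus $r_n^{d+1}\le|x-x_1|\le r_n$, so it is at most $Cr_n^{-d}$ there. Let $g$ be a cutoff equal to $1$ on $B(x_1,r_n^{d+1})$ and to $0$ outside the ball of twice that radius. For $d\ge3$,
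$$\int|\nabla g|^2d\mu\le Cr_n^{(d+1)(d-2)-d}\le Cr_n .$$
For fixed $n$, each of the balls $B(\pm x_1,r_n^{d+1})$ has $\pi_\beta$-mass tending to $1/2$. Thus $\operatorname{Var}_\mu(g)\ge c$ for large $\beta$, uniformly over the admissible $\mu$. The infimum in the statement is eventually at least $c/r_n$, and $n$ is arbitrary. ∎
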